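# How Much More Does a Prediction Market Lose Than a Forecaster?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Vaughan showed that a prediction market with bounded loss and stable prices yields an online learning algorithm. We ask how far the loss of such a market can be reduced. Fix a family of events over $N$ outcomes and a binary scoring rule, and require the price of each event to be at least as hard to move as in a separate market run with that rule. Let $B$ be the least worst-case loss of a cost function based market meeting this requirement. Let $D$ be the optimal worst-case loss of a forecaster who predicts the events one at a time, learns each answer, and is scored by the same rule. Then $B\ge D$.

We bound the largest ratio $B/D$ from both sides for symmetric scoring rules lying between the quadratic and logarithmic rules, in the sense of two monotonicity conditions. Within this class, the ratio stays bounded as $N$ grows if and only if the rule is bounded or its depth is within a constant factor of that of the logarithmic rule. Throughout the class the ratio is $O(\log\log N)$. This order is attained, and it is also the order for the Gaussian market maker. The lower bound holds against all cost functions, while the upper bound needs only convex ones.

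## 1. Introduction

Suppose you are asked to run a market on a national election. Traders want to bet on many overlapping events, such as who carries a given state or whether a party sweeps a region. You could open a separate market for each event, but you would have to subsidize every one. Since the events are logically related, a single market should be able to offer the same liquidity for less. How much less?

Chen and Vaughan [7] connect this question to learning. They convert any cost function based market with worst-case loss $B$ and $\phi$-stable prices into an algorithm with regret at most $\sqrt{2B\phi T}$ over $T$ rounds. They work out two examples, the logarithmic and quadratic market scoring rules, and suggest using learning algorithms to design markets over large outcome spaces. One might hope that a stable market never needs to lose much more than the best learner for the same events. We show that, measured against a forecaster who is told which events occur, this hope is correct for their two examples and fails for rules in between.

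Trade-offs between loss and liquidity have been studied before. Chen and Pennock [6] bound the loss of a symmetric market in terms of its liquidity on single outcomes. Abernethy et al. [1] give a lower bound for general securities in terms of Euclidean depth. For the logarithmic rule, the correspondence with learning is classical [5, 8]. For liquidity that does not depend on the price, the closest results come from learning theory. Alon et al. [2] showed that the Littlestone dimension determines optimal regret up to a constant, and Srebro et al. [13] construct regularizers from regret bounds using the martingale method of Pisier [11]. Our upper bound borrows that method and the subsampling and chaining idea of [2]. In a related spirit to our lower bound, Anderson and Benedikt [3] show that realizable online learnability can be lost on passing to randomized hypotheses. To our knowledge, the bounds for general price-dependent liquidity and the resulting dichotomy are new.

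In Section 4, we turn any forecaster into a convex market, losing a factor that can be read off from the scoring rule. In Section 5, we construct events on which every stable market must lose a similar factor. Section 6 evaluates the bounds for particular rules. We first set up markets and forecasters in Sections 2 and 3.

## 2. Stable Prediction Markets

### 2.1 Scoring Rules and Depth

A *depth* is a continuous function $f:(0,1)\to(0,\infty)$ with $f(x)=f(1-x)$. It defines a strictly proper scoring rule [12], which we write as a loss. Let
$$\ell(x)=\int_0^x zf(z)\,dz .$$
A forecast $x$ loses $\ell(x)$ if the event fails and $\ell(1-x)$ if it occurs. In the associated market scoring rule [8], moving the price from $x$ to $y$ amounts to buying $\int_x^y f$ shares. The quadratic rule has $f=2$, and the logarithmic rule has $f(x)=1/(2x(1-x))$.

**Definition 1.** A depth is *moderate* if $f(1/2)=2$ and, on $(0,1/2]$, $f(x)$ is nonincreasing and $xf(x)$ is nondecreasing. A moderate rule is *bounded* if $\int_0^1f<\infty$, and *log-like* if $\lim_{x\to0}xf(x)>0$.

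The condition $f(1/2)=2$ only fixes the unit of money. Depths are moderate unless we say otherwise.

We measure small prices on a logarithmic scale. For $0\le x\le1/2$, let $\kappa(x)=\ln(e/(2x))\in[1,\infty]$, with inverse $\theta_k=e^{1-k}/2$. For $k\ge1$, define
$$M(k)=1+\int_{\theta_k}^{1/2}f,\qquad \gamma(k)=\frac{k}{M(k)},\qquad \rho(k)=\frac{kM'(k)}{M(k)} .$$
The derivative $M'(k)=\theta_kf(\theta_k)$ is nonincreasing, and $M(1)=M'(1)=1$. Hence $0<\rho\le1$, and $\gamma$ is nondecreasing with $1\le\gamma(k)\le k$. The rule is bounded exactly when $M$ is bounded, and log-like exactly when $\gamma$ is bounded.

Our results are stated in terms of
$$\Gamma(k)=1+\int_1^k\rho(s)\bigl(1-\rho(s)\bigr)\frac{ds}{s}.$$
Differentiation gives
$$(\ln M)'=\rho/k,\qquad(\ln\gamma)'=(1-\rho)/k,\qquad\Gamma'=M'\gamma'. \tag{1}$$

On $(0,1/2]$ we have $2\le f(z)\le1/z$. Also, $\ell(1-y)=\ell(1/2)+\int_y^{1/2}(1-z)f(z)\,dz$. So for $0\le y\le1/2$,
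$$y^2\le\ell(y)\le y,\qquad \tfrac14M(\kappa(y))\le\ell(1-y)\le M(\kappa(y)). \tag{2}$$
Since $f(z)\le1/(z(1-z))$ everywhere, we also have, for all $x$,
$$\ell(x)\le-\ln(1-x). \tag{3}$$

### 2.2 Cost Function Based Markets

Let $\Omega$ be a set of $N$ outcomes, and let $\Delta_N$ be the simplex of distributions on it. A *language* $\mathcal S$ is a nonempty family of nonempty proper subsets of $\Omega$, called events.

As in [7], a differentiable cost function $C:\mathbb R^N\to\mathbb R$ is *valid* if its gradient always lies in $\Delta_N$. It need not be convex. In state $q$, buying $r$ shares of an event $S$ costs $C(q+r1_S)-C(q)$, and the price of $S$ is $p_S(q)=1_S\cdot\nabla C(q)$. The worst-case loss is $\sup_q\,(\max_\omega q_\omega-C(q)+C(0))$.

**Definition 2.** A valid cost function is *$f$-stable* on $\mathcal S$ if, for all $S\in\mathcal S$, $q\in\mathbb R^N$ and $r\in\mathbb R$,
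$$\left|\int_{p_S(q)}^{p_S(q+r1_S)}f\right|\le|r| .$$
We write $B(\mathcal S)$ for the infimum of the worst-case losses of these cost functions.

In words, moving the price of an event takes at least as many shares as it would in a separate market. A twice differentiable cost function that is $\phi$-stable in the sense of [7] is stable on every language for the constant depth $1/\phi$.

## 3. Learning from Revealed Events

Now consider a forecaster facing the same language. An adversary fixes an outcome $\omega$ and presents finitely many events from $\mathcal S$, one at a time. The forecaster assigns each event a probability, learns its *label* $1_S(\omega)$, and is charged by the scoring rule. We call such a labeled sequence *realizable*. Let $D(\mathcal S)$ be the infimum of the total losses that a deterministic forecaster can guarantee on all realizable sequences. A single round shows that $D(\mathcal S)\ge\ell(1/2)\ge1/4$.

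The following variant of the reduction in [7] turns a market into a forecaster.

**Lemma 1.** *For every language, $D(\mathcal S)\le B(\mathcal S)$.*

*Proof.* Simulate a stable market with finite worst-case loss, starting from $q=0$. Given $S$, forecast $x=p_S(q)$. If $S$ fails, sell $r$ shares of it, for a profit of $\int_0^rp_S(q-s1_S)\,ds\ge0$. For each $y<x$, stability keeps the price above $y$ while $s<\int_y^xf$. So as $r\to\infty$ the profit tends to at least
$$\int_0^x\int_y^xf(z)\,dz\,dy=\ell(x).$$
If $S$ occurs, buying shares similarly earns at least $\ell(1-x)$ in the limit.

On a realizable sequence the total profit is at most the market's worst-case loss, so these limits are finite. Given $\eta>0$, choose $r$ in round $t$ so that the profit is at least the forecaster's loss minus $\eta2^{-t}$. Summing over $t$ and letting $\eta\to0$ proves the lemma. ∎

Our subject is how far this inequality can be from equality. Define
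$$\operatorname{gap}(N)=\max_{\mathcal S}\frac{B(\mathcal S)}{D(\mathcal S)},$$
where the maximum is over all languages on $N$ outcomes.

## 4. Turning Forecasters into Markets

Throughout this section, fix a forecaster with total loss at most $D$ on every realizable sequence. Extend it arbitrarily to all other sequences. We use it to limit how much a martingale of prices can move, and then build a market from that limit.

### 4.1 A Bound on Price Movement

When the forecast is $x$, call $1[x>1/2]$ the *guess* and put $y=\min(x,1-x)$. A wrong guess loses $\ell(1-y)\ge1/4$, so a realizable sequence contains at most $4D$ wrong guesses.

For $0<\tau\le1/2$, the *$\tau$-code* gives probability $\max(y^2,\tau)$ to the label that was not guessed, and the remaining probability to the guess. The *length* of a sequence is minus the logarithm of the product of the probabilities given to its labels.

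**Lemma 2.** *If $k\ge1$ and $0<\tau\le\theta_k$, a realizable sequence of $u$ rounds has length at most*
$$8\gamma(k)D+4D\ln(\theta_k/\tau)+2\tau u .$$

*Proof.* By (2), a correct guess contributes at most $2\max(y^2,\tau)\le2\ell(y)+2\tau$. A wrong guess contributes at most $\ln(\theta_k/\tau)-\ln\max(y^2,\theta_k)$. With $s=\min(\kappa(y),k)$,
$$-\ln\max(y^2,\theta_k)\le2s=2\gamma(s)M(s)\le8\gamma(k)\,\ell(1-y).$$
Summing over the rounds gives the bound. ∎

A *price tree* from $\mu\in\Delta_N$ is a finite process
$$\mu_0=\mu,\qquad \mu_t=\mu_{t-1}+\sigma_t\delta_t\in\Delta_N\quad(t=1,\dots,T),$$
together with events $S_t\in\mathcal S$. The $\sigma_t$ are independent uniform signs, and $\delta_t$ and $S_t$ are functions of $\sigma_1,\dots,\sigma_{t-1}$. Write
$$x_t=\mu_{t-1}(S_t),\quad z_t=\delta_t(S_t),\quad v_t=x_t(1-x_t),\quad\kappa_t=\kappa(\min(x_t,1-x_t)).$$
If $v_t=0$ then $z_t=0$, and such rounds contribute zero to all sums below. For $1\le k\le\infty$, let
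$$I(k)=\mathbb E\sum_{t:\,\kappa_t\le k}\frac{z_t^2}{v_t}.$$
This measures the information revealed about events while their prices lie in $[\theta_k,1-\theta_k]$.

**Lemma 3.** *There is an absolute constant $c$ such that every price tree satisfies $I(k)\le c\,\gamma(k)D$ for $1\le k<\infty$, and $I(\infty)\le c\,\gamma(1+\ln N)D$.*

The proof is deferred to Appendix A.

### 4.2 Building the Cost Function

Define
$$F(\mu)=\sup\ \tfrac12\,\mathbb E\sum_tf(x_t)z_t^2,$$
where the supremum is over all price trees from $\mu$.

**Lemma 4.** *If $F$ is bounded, then for every $\eta>0$ there is a convex $f$-stable cost function with worst-case loss at most $\sup F+\eta\ln N$.*

*Proof.* Joining two trees at a new root shows that, whenever $\mu\pm\delta\in\Delta_N$ and $S\in\mathcal S$,
$$F(\mu)\ge\tfrac12F(\mu+\delta)+\tfrac12F(\mu-\delta)+\tfrac12f(\mu(S))\,\delta(S)^2. \tag{4}$$
So $F$ is bounded and midpoint concave, and hence concave and continuous on the relative interior of $\Delta_N$.

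Let $G''=f$ and fix $S\in\mathcal S$. By (4), the continuous function $-F(\mu)-G(\mu(S))$ has nonnegative lower symmetric second derivative along every segment in the relative interior. By Schwarz's convexity criterion, it is convex there.

Let $\alpha_0$ be the lower semicontinuous extension of $-F$ from the relative interior to $\Delta_N$. Put $\alpha=\alpha_0-\eta H$, where $H$ is the entropy, and
$$C(q)=\max_{\mu\in\Delta_N}\bigl(\mu\cdot q-\alpha(\mu)\bigr).$$
The maximizer is unique by strict convexity. It is interior because $\alpha_0$ is bounded and convex, while $H$ has infinite inward slope at the boundary. Thus $C$ is convex and differentiable, and its gradient is the maximizer. Since $-\sup F-\eta\ln N\le\alpha\le0$, we have $C(q)\ge\max_\omega q_\omega$ and $C(0)\le\sup F+\eta\ln N$. This bounds the loss.

For stability, let $x=p_S(q)$ and $x'=p_S(q+r1_S)$. The function $\alpha(\mu)-G(\mu(S))$ is convex on the relative interior. By optimality, $q-G'(x)1_S$ and $q+r1_S-G'(x')1_S$ are subgradients of it at the two price vectors. Monotonicity of subgradients gives
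$$\Bigl(r-\int_x^{x'}f\Bigr)(x'-x)\ge0,$$
which implies $|\int_x^{x'}f|\le|r|$. ∎

We can now prove the upper bound.

**Theorem 1.** *There is an absolute constant $c_1$ such that, for every moderate depth and every language on $N\ge3$ outcomes,*
$$B(\mathcal S)\le c_1\,\Gamma(\ln N)\,D(\mathcal S).$$
*This remains true if only convex cost functions are allowed.*

*Proof.* Let $n=1+\ln N$. In any price tree,
$$v_tf(x_t)\le M'(\kappa_t)\le M'(n)+\int_1^n1[\kappa_t\le s]\,d(-M')(s).$$
Multiply by $z_t^2/v_t$, sum over $t$, and take expectations. Lemma 3, integration by parts and (1) give
$$\begin{aligned}
\mathbb E\sum_tf(x_t)z_t^2&\le M'(n)I(\infty)+\int_1^nI(s)\,d(-M')(s)\\
&\le cD\Bigl(M'(n)\gamma(n)+\int_1^n\gamma\,d(-M')\Bigr)\\
&=cD\Bigl(1+\int_1^nM'\gamma'\,ds\Bigr)=cD\,\Gamma(n).
\end{aligned}$$
Moreover $\Gamma(n)\le\Gamma(\ln N)+1\le2\Gamma(\ln N)$. Apply Lemma 4, and let $\eta\to0$ and $D\to D(\mathcal S)$. ∎

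## 5. A Language on Which Every Market Loses More

We now show that a growing factor in Theorem 1 can be unavoidable. The language consists of stages of horse races. In each race, a trader can back a large group of long shots and profit no matter which of them wins. She can repeat this at every stage.

The forecaster, in contrast, suffers a large loss only when it is told the winner. We make the winner's identity within the group a random hash of the later stages. A large loss at one stage then tells the forecaster almost everything about the rest.

### 5.1 Choosing the Scales

Set $a_1=1$. Let $b_j$ and $a_{j+1}$ be the least solutions of
$$M(b_j)=6M(a_j),\qquad\gamma(a_{j+1})=24\gamma(b_j).$$
If an equation has no solution, that term and all later terms are $\infty$. By (1), $\Gamma$ increases by at most $\ln6$ on $[a_j,b_j)$ and by at most $\ln24$ on $[b_j,a_{j+1})$, even when the right endpoint is infinite. Therefore
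$$\Gamma(k)\le1+5j\quad\text{whenever }k<a_{j+1}. \tag{5}$$

Fix an integer $J\ge1$ and a real $k$ with $a_{2J+1}\le k<\infty$. Put
$$M_j=M(b_j),\quad\gamma_j=\gamma(b_j),\quad P_j=\lceil e^{a_j}\rceil,\quad Q_j=\lceil2e^{b_j}\rceil,\quad d_j=\lceil k/M_j\rceil .$$
For $j\le J$, stage $j$ will have $d_j$ races with $Q_j$ horses each, and the trader will back $P_j$ horses in each race. Let $N_j=\prod_{i\le j}Q_i^{d_i}$.

We record some estimates. Since $M'\le1$, we have $b_j\ge a_j+5\ge6$. Hence $k\ge6$, $Q_j\ge4P_j$, and $\ln Q_j\le b_j+1\le\frac76b_j$. Also $M_j\ge6^j$, $\gamma_{j+1}\ge24\gamma_j$, and $M_j\le b_j\le k$. It follows that
$$k\le d_jM_j\le2k,\qquad\sum_{j\le J}d_j\le k. \tag{6}$$
Summing the bounds $d_i\ln Q_i\le\frac73k\gamma_i$ gives the first inequality below, and $\ln P_j\ge a_j=\gamma(a_j)M(a_j)$ gives the second:
$$\ln(2N_j)\le3k\gamma_j,\qquad\qquad\ln P_j\ge4\gamma_{j-1}M_j\quad(j\ge2). \tag{7}$$
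Finally, $k\ge\gamma(k)\ge24^{J+1}\gamma_J$ and $\kappa(1/N_J)\le\ln(2N_J)$. Therefore
$$\ln N_J\le k^2,\qquad M(\kappa(1/N_J))\le M(3k\gamma_J)\le\frac{3k\gamma_J}{\gamma(k)}\le\frac kJ. \tag{8}$$

### 5.2 The Construction

An outcome is a tuple $\omega=(\omega^1,\dots,\omega^J)$, where $\omega^j\in[Q_j]^{d_j}$ lists the winners at stage $j$. There are $N_J$ outcomes. Write $\omega^{<j}=(\omega^1,\dots,\omega^{j-1})$. The stages will be played in the order $J,J-1,\dots,1$.

A *slate* for stage $j$ is a tuple $Y=(Y_1,\dots,Y_{d_j})$ of $P_j$-element subsets of $[Q_j]$. For each $j\ge2$ and each slate $Y$, we will choose a map $\psi_Y$ from the possible values of $\omega^{<j}$ to $Y_1\times\dots\times Y_{d_j}$.

These maps define a tree of *cells*. The root is $\Omega$ and has level $J$. A cell $A$ of level $j\ge2$ has one child of level $j-1$ for each slate $Y$ for stage $j$, namely
$$A_Y=\{\omega\in A:\ \omega^j=\psi_Y(\omega^{<j})\}.$$
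A cell of level $i$ contains exactly one outcome for each value of $(\omega^1,\dots,\omega^i)$, so it has $N_i$ outcomes.

The *events of* a cell $A$ of level $j$ are the sets
$$\{\omega\in A:\ \omega^j_m=s\},\qquad m\in[d_j],\ s\in[Q_j].$$
The language $\mathcal S$ consists of the events of all cells. Let $X=\sum_{j\le J}d_jQ_j$ and $K=4X$. By (6), $\ln K\le\ln(4k)+k+1\le2k$.

**Lemma 5.** *The maps $\psi_Y$ can be chosen so that the following hold.*

1. *Two different children of a cell share fewer than $K$ outcomes.*
2. *If $A$ has level $i<j$ and $P_j^{\,u}\ge2N_i$, then fewer than $K$ outcomes of $A$ have any prescribed winners in any $u$ distinct races of stage $j$.*

*Proof.* Choose all values of all the maps independently and uniformly.

Take two different slates for stage $j$. Their maps agree at each argument independently, with probability at most $P_j^{-d_j}$. By (6) and (7), $P_j^{d_j}\ge2N_{j-1}$. So they agree at $K$ or more arguments with probability at most $(N_{j-1}P_j^{-d_j})^K\le2^{-K}$. There are at most $2^{2X}$ such pairs over all stages.

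For the second property, condition on the maps of the stages below $j$. The $N_i$ outcomes of $A$ then have fixed and distinct values of $\omega^{<j}$. Their blocks $\omega^j$ are therefore independent, and each matches the prescribed winners with probability at most $P_j^{-u}$. The failure probability is at most $(N_iP_j^{-u})^K\le2^{-K}$. There are at most $2^X$ cells and at most $\sum_j(Q_j+1)^{d_j}\le2^X$ prescriptions.

The total failure probability is at most $2\cdot2^{2X}\cdot2^{-4X}<1$. ∎

Fix maps with these two properties.

### 5.3 The Loss of the Market Maker

**Lemma 6.** $B(\mathcal S)\ge Jk/4$.

*Proof.* Let $r_j=\int_{2/Q_j}^{1/(2P_j)}f$. Since $\kappa(2/Q_j)\ge b_j$ and $\kappa(1/(2P_j))\le a_j+2$,
$$r_j\ge M(b_j)-M(a_j)-2\ge M_j/2 .$$

Consider any $f$-stable market. A trader starts at the root. In a cell $A$ of level $j$, she treats the $d_j$ races in turn. In race $m$, she repeats the following step $P_j$ times: among the events of $A$ for that race that she has not yet bought, she buys $r_j$ shares of the cheapest.

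These events are disjoint, and at least $Q_j/2$ of them remain at each step. So the cheapest has price at most $2/Q_j$. By stability, its price stays at most $1/(2P_j)$ throughout the purchase. Her total payment for the race is therefore at most $r_j/2$.

Let $Y_m$ be the set of horses she backed in race $m$. If $j\ge2$, she moves to the child $A_Y$ and continues. If $j=1$, choose $\omega\in A$ with $\omega^1\in Y_1\times\dots\times Y_{d_1}$.

This outcome lies in every cell she visited, and in every race one of her horses wins and pays $r_j$. Her profit under $\omega$ is at least $\sum_jd_jr_j/2$, which is at least $Jk/4$ by (6). ∎

### 5.4 The Loss of the Forecaster

**Lemma 7.** $D(\mathcal S)\le9k$.

*Proof.* Assign each event to one cell of which it is an event. The forecaster maintains the set $W$ of outcomes consistent with the labels so far. It also maintains a *current cell* containing $W$, initially the root. If $W$ determines the label, it forecasts that label and loses nothing. We ignore such rounds. On any other event $S$, it uses the first rule that applies.

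1. If $|W|<K$, forecast $|W\cap S|/|W|$.
2. If the cell of $S$ is the current cell or an ancestor of it, forecast $1/Q_j$, where $j$ is the level of that cell.
3. Otherwise forecast $1/N_J$. If $S$ occurs and its cell is a descendant of the current cell, make that cell current.

By (3), the losses under Rule 1 telescope to at most $\ln K\le2k$. Call a round *early* if $|W|\ge K$ after it. At most one round is neither early nor governed by Rule 1. By (2) and (8), that round costs at most $k/J$.

*Early rounds under Rule 3.* Each event that fails costs at most $1/N_J$ and removes an outcome from $W$. These rounds cost at most $1$ in total.

Suppose instead that the event occurs. Its cell then shares at least $K$ outcomes with the current cell. By the first part of Lemma 5, one of the two cells is an ancestor of the other. Since Rule 2 did not apply, the current cell moves down. This happens at most $J-1$ times, at a cost of at most $k/J$ each time.

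*Early rounds under Rule 2.* Let $A$ be the current cell after the last early round, and let $i$ be its level. All events in these rounds belong to cells on the path from the root to $A$, and no event appears twice. The events that fail thus cost at most $\sum_jd_jQ_j\,\ell(1/Q_j)\le k$, by (2) and (6).

Let $u_j$ be the number of these events at level $j$ that occur. They belong to distinct races, and each costs at most
$$M(\kappa(1/Q_j))\le M_j+2\le\tfrac43M_j .$$
At level $i$, we have $u_iM_i\le d_iM_i\le2k$. For $j>i$, at least $K$ outcomes of $A$ agree with all $u_j$ revealed winners. The second part of Lemma 5 gives $u_j\ln P_j<\ln(2N_i)$. Hence, by (7),
$$\sum_{j>i}u_jM_j\le\sum_{j>i}\frac{3k\gamma_i}{4\gamma_{j-1}}\le k .$$
So the events that occur cost at most $\frac43\cdot3k=4k$.

The total loss is at most $2k+J\cdot(k/J)+1+k+4k\le9k$. ∎

### 5.5 The Lower Bound

**Theorem 2.** *There is an absolute constant $c_2>0$ such that, for every moderate depth and every $N\ge3$,*
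$$\operatorname{gap}(N)\ge c_2\,\Gamma\bigl(\sqrt{\ln N}\bigr).$$

*Proof.* Let $k=\sqrt{\ln N}$, and let $J\ge0$ be the largest integer with $a_{2J+1}\le k$. By (5), $\Gamma(k)\le10J+11$. If $J=0$, Lemma 1 suffices.

Otherwise, the construction has $N_J\le N$ outcomes by (8). Add copies of one outcome, belonging to the same events as the original, until there are $N$. This affects neither the forecaster nor the trader's strategy. Lemmas 6 and 7 give $\operatorname{gap}(N)\ge J/36$. ∎

**Corollary 1.** *For a moderate depth, $\operatorname{gap}(N)$ is bounded in $N$ if and only if the rule is bounded or log-like. For every moderate depth, $\operatorname{gap}(N)=O(\log\log N)$, with an absolute constant.*

*Proof.* By (1) and the inequality $\rho(1-\rho)\le1/4$,
$$\Gamma(k)\le1+\min\bigl(\ln M(k),\ \ln\gamma(k),\ \tfrac14\ln k\bigr).$$
Theorem 1 now gives the upper bounds. If the rule is neither bounded nor log-like, then $M$ and $\gamma$ are both unbounded, so every $a_j$ is finite. The integer $J$ in the proof of Theorem 2 then tends to infinity with $N$. ∎

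## 6. Examples: The Logarithmic, Quadratic, and Gaussian Rules

For the logarithmic rule, $B(\mathcal S)=D(\mathcal S)=\frac12\ln N$ whenever $\mathcal S$ distinguishes all outcomes. This is the familiar match between the Logarithmic Market Scoring Rule and Bayesian forecasting.

For a bounded moderate rule, let $d$ be the Littlestone dimension of the language, with outcomes viewed as hypotheses and events as instances. This is the optimal worst-case number of wrong guesses [9], so $d/4\le D(\mathcal S)\le\ell(1)d$. Lemma 1 and Corollary 1 give $B(\mathcal S)=\Theta(d)$, with constants depending only on the rule.

For the quadratic rule, stability implies $C(q+r1_S)-C(q)\le rp_S(q)+r^2/4$. Suppose each loss vector is the indicator of an event in $\mathcal S$ or of its complement. The argument of [7, Theorem 2], with step size $\epsilon$ and a market of loss $B$, then bounds regret by $B/\epsilon+\epsilon T/4$. With our market and the best $\epsilon$, this is $O(\sqrt{dT})$. This rate is due to Alon et al. [2], and it is optimal for $T\ge d$ [4]. So with the right market, the reduction of Chen and Vaughan is optimal up to a constant on every language.

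To see what happens between these two rules, take $\beta\ge0$ and let
$$f_\beta(x)\propto\frac1{x\,(\beta+\kappa(x))^\beta}\qquad(0<x\le1/2),$$
extended symmetrically and normalized. This depth is moderate, with $M'(k)=((\beta+1)/(\beta+k))^\beta$. For $\beta<1$ we have $\rho(k)\to1-\beta$, and for $\beta=1$ we have $\rho(k)\sim1/\ln k$. Theorems 1 and 2 match up to constants depending on $\beta$.

| Exponent | Type of rule | $\operatorname{gap}(N)$ |
|---|---|---|
| $\beta=0$ | log-like | $\Theta(1)$ |
| $0<\beta<1$ | neither | $\Theta(\log\log N)$ |
| $\beta=1$ | neither | $\Theta(\log\log\log N)$ |
| $\beta>1$ | bounded | $\Theta(1)$ |

The Gaussian market maker, known as the pm-AMM (see [10]), quotes the price $\Phi(r)$ after a net purchase of $r$ shares, where $\Phi$ is the normal distribution function. Its depth is $1/\Phi'(\Phi^{-1}(x))$. By the standard Gaussian tail estimate, this is within constant factors of $f_{1/2}$. Both $B$ and $D$ are monotone in the depth and scale linearly with it, whether or not it is moderate. Hence the Gaussian rule has $\operatorname{gap}(N)=\Theta(\log\log N)$.

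## 7. Discussion

For the two rules studied by Chen and Vaughan, the subsidy needed to keep a family of events liquid equals the cost of learning those events, up to a constant. Among moderate rules, only the bounded and log-like ones have this property. For all the others, there are languages on which every stable cost function loses arbitrarily many times what the best forecaster loses.

Several questions remain. Our two bounds evaluate $\Gamma$ at $\sqrt{\ln N}$ and at $\ln N$. They agree in order for all the examples above, but need not agree at every $N$ for irregular depths. We have not treated rules whose depth grows faster than that of the logarithmic rule, such as the constant product market maker. Finally, Theorem 1 shows only that a market exists. It gives no efficient way to compute the prices.

## Appendix A. Proof of Lemma 3

### The bound on $I(\infty)$

Call two outcomes equivalent if they belong to the same events, and let $N'$ be the number of classes. Let $H(\mu)$ here denote the entropy of the class of an outcome drawn from $\mu$. It is the binary entropy of $\mu(S_t)$ plus a conditional entropy, and the latter is concave in $\mu$. The binary entropy has second derivative $-1/(x(1-x))$, and $1/(x(1-x))$ is convex. Therefore
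$$H(\mu_{t-1})-\tfrac12H(\mu_{t-1}+\delta_t)-\tfrac12H(\mu_{t-1}-\delta_t)\ge\frac{z_t^2}{2v_t}.$$
Summing over $t$ gives $I(\infty)\le2\ln N'$.

Now present events whose labels are still undetermined until the class is known. This gives a decision tree with $N'$ leaves and depth less than $N$. The code probabilities of its leaves sum to one, so some leaf has length at least $\ln N'$. Apply Lemma 2 with $k=n:=1+\ln N$ and $\tau=\theta_n=1/(2N)$. Since $D\ge1/4$,
$$\ln N'\le8\gamma(n)D+1\le12\gamma(n)D .$$
Thus $I(\infty)\le24\gamma(n)D$.

### The bound on $I(k)$ for finite $k$

Write $I=I(k)$, $\Lambda=\gamma(k)D$ and $R=I/\Lambda$. We must bound $R$ by an absolute constant, so assume $R\ge1$.

Given the signs $\sigma$, draw $\omega$ from $\mu_T$ and set $h_t=1_{S_t}(\omega)$. Let $w_t=z_t/v_t$ if $\kappa_t\le k$, and $w_t=0$ otherwise. For a random sequence $g$, write $\|g\|^2=\mathbb E\sum_tw_t^2g_t^2$.

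We have $\mathbb E[h_t\mid\sigma_1,\dots,\sigma_t]=x_t+\sigma_tz_t$, and $v_t\ge\theta_k/2$ whenever $w_t\ne0$. Hence
$$I=\mathbb E\sum_t\sigma_tw_t(h_t-x_t)=\|h-x\|^2,\qquad\mathbb E\sum_tw_t^2\le\frac{2I}{\theta_k}. \tag{9}$$

**Approximating the labels.** Let $U_1,\dots,U_T$ be independent and uniform on $[0,1)$, independent of $(\sigma,\omega)$. For $j\ge0$, call round $t$ *$j$-sampled* if $U_t<4^jw_t^2$. Copy $j$ of the forecaster is shown only the $j$-sampled events and their labels.

On a $j$-sampled round, let $g^j_t$ be the label shown to copy $j$. On any other round, let $g_t^j$ be the guess that copy $j$ would make on $S_t$, given the earlier $j$-sampled rounds. Put $g^{-1}_t=x_t$. The tree is finite, so for all large $j$ we have $g_t^j=h_t$ whenever $w_t\neq0$.

Condition on $\sigma$, $\omega$ and $U_1,\dots,U_{t-1}$. This determines whether the guess of copy $j$ on $S_t$ is wrong. The round is then sampled with probability $s=\min(1,4^jw_t^2)$, and $w_t^2(1-s)\le4^{-j}s$. The sampled rounds form a realizable sequence, so at most $4D\le4\Lambda$ of them have wrong guesses. Therefore
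$$\|g^j-h\|^2\le4^{1-j}\Lambda\le4^{1-j}I .$$
Together with (9) and the triangle inequality, this gives
$$\|g^j-g^{j-1}\|\le6\cdot2^{-j}\sqrt I\qquad(j\ge0). \tag{10}$$

**Describing the approximations.** Let $L_j$ be the length of the sequence shown to copy $j$ under the $\tau_j$-code, where $\tau_j=\theta_k4^{-j}/R$. Put $L_{-1}=0$. By (9), the expected number of $j$-sampled rounds is at most $4^j\cdot2I/\theta_k$. Lemma 2 gives
$$\mathbb EL_j\le8\Lambda+4\Lambda\ln(4^jR)+4\Lambda\le12\Lambda(1+j)(1+\ln R). \tag{11}$$

**Bounding one link.** Fix $j\ge0$ and $\eta>0$. Let
$$\xi_t=w_t(g_t^j-g_t^{j-1}),\qquad Z=\sum_t\bigl(\eta\sigma_t\xi_t-\tfrac12\eta^2\xi_t^2\bigr).$$
The quantities $Z$, $L_j$ and $L_{j-1}$ are functions of $U$, $\sigma$ and the labels shown to copies $j$ and $j-1$. (For $j=0$ there is only one copy.)

Fix $U$, and consider a second experiment in which each copy draws its labels from its own code, independently of the other copy. The labels of round $t$ are drawn before $\sigma_t$. In this experiment $\xi_t$ is determined before $\sigma_t$, so the inequality $\cosh y\le e^{y^2/2}$ shows that $e^Z$ has expectation at most $1$.

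Given $\sigma$, each possible choice of labels has probability $e^{-L_j-L_{j-1}}$ in the second experiment, and probability at most $1$ in the original one. So in the original experiment,
$$\mathbb E\,e^{Z-L_j-L_{j-1}}\le1 .$$
Jensen's inequality gives $\mathbb EZ\le\mathbb E[L_j+L_{j-1}]$. Optimizing over $\eta$ yields
$$\mathbb E\sum_t\sigma_tw_t(g_t^j-g_t^{j-1})\le\|g^j-g^{j-1}\|\sqrt{2\,\mathbb E[L_j+L_{j-1}]}. \tag{12}$$

**Summing the links.** By (9), the left sides of (12) sum over $j\ge0$ to $I$. Using (10) and (11),
$$I\le\sqrt{I\Lambda(1+\ln R)}\ \sum_{j\ge0}6\cdot2^{-j}\sqrt{48(1+j)} .$$
The series converges, so $R\le c'(1+\ln R)$ for an absolute constant $c'$. This bounds $R$ by an absolute constant. ∎
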